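# Boundary control of the heat equation with pointwise gradient constraints – error estimates for variational discrete and piecewise constant controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Neumann boundary control of the heat equation when the temperature gradient is bounded at every point in space and time. The domain is smooth and two- or three-dimensional, the initial temperature is constant, the target is bounded, and the control cost is an $L^r$-norm with $r\ge2$. In this problem no Lebesgue norm of the control bounds the constrained quantity. We use linear finite elements on quasi-uniform curved meshes of size $h$ and the implicit Euler method, with a step $k$ between two fixed powers of $h$. The constraint is imposed on the boundary, where the control supplies the normal derivative. For variational discretization and for piecewise constant controls we prove that the optimal values converge with order $(h+\sqrt k)^{1-\eta}$ and the controls in $L^r$ with order $(h+\sqrt k)^{(1-\eta)/r}$, for every $\eta>0$. An example with $d=r=2$ and $k\sim h^2$ shows that the exponent $1/2$ of $h$ in the control error cannot be increased.

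**Mathematics Subject Classification (2020):** 49M25, 49N60, 65M15, 65M60

**Keywords:** Parabolic boundary control, gradient constraints, error estimates

## 1 Introduction

A hot workpiece is cooled through its surface, and it may crack if the temperature gradient becomes too large. Günther and Hinze [10] motivate gradient constraints by such cooling processes. They analyze a stationary model with a distributed control in $L^r(\Omega)$, $r>d$, and prove $\|u-u_h\|_{L^r}\le Ch^{\frac1r(1-\frac dr)}$ for variational discrete and for piecewise constant controls.

Optimality conditions for that model go back to Casas and Fernández [5]. Mixed methods are treated in [7], an analysis without multipliers is given by Ortner and Wollner [18], and polygonal domains are considered in [23]; see also the survey [8] and, for one dimension, [3]. For parabolic equations, Ludovici and Wollner [15] obtain error estimates when spatial mean values of the gradient are constrained. We know of no published error estimate for pointwise gradient constraints under boundary control.

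The usual approach needs a control space which is mapped continuously into states with continuous gradients. For boundary control no Lebesgue space has this property, not even $L^\infty$. A spatial jump in the heat flux already produces an unbounded gradient.

In the present work we treat the time-dependent boundary control problem. Our main result, Theorem 2.8, states that under the assumptions given below

$$|J(u)-J_h(u_h)|+\|y-y_h\|_{L^2(Q)}^2+\|u-u_h\|_{L^r(\Sigma)}^r\le C_\eta\,(h+\sqrt k)^{1-\eta}\qquad\text{for every }\eta>0 .$$

The quadratic cost $r=2$ is included, the order is the same for $d=2$ and $d=3$, and nothing is assumed about the active set. We also obtain an exactly feasible, nearly optimal control from $u_h$, and a regularity result for $u$ (Theorem 2.9). Section 3 shows that the exponent of $h$ is best possible for $d=r=2$. We make no such claim for the exponent of $k$.

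The proof rests on the strict convexity of the Euclidean ball. An average of a vector field bounded by $\delta$ stays below $\delta$ by an amount proportional to the local variance of the field. This is the mechanism behind reverse Poincaré inequalities [1, Section 4.7]. We construct an average whose variance absorbs both the finite element error and the nonlocal error caused by the curvature of the boundary. The comparison of optimal values through rescaled competitors follows [18]. The use of constraint-preserving smoothing to prove regularity goes back to Brezis and Stampacchia [4].

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with smooth boundary $\Gamma$ and outer normal $\nu$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. For $u\in L^2(\Sigma)$ let $y=\mathcal Gu$ solve

$$y_t-\Delta y=0\ \text{ in }Q,\qquad \partial_\nu y=u\ \text{ on }\Sigma,\qquad y(0)=0. \tag{1.1}$$

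Given $\alpha,\delta>0$, $2\le r<\infty$ and $y_0\in L^\infty(Q)$, we consider

$$\min_{u\in U_{ad}}J(u)=\frac12\int_Q|\mathcal Gu-y_0|^2+\frac\alpha r\int_\Sigma|u|^r\quad\text{subject to}\quad|\nabla\mathcal Gu|\le\delta\ \text{ in }Q. \tag{1.2}$$

Here $U_{ad}=\{u\in L^r(\Sigma)\mid u_a\le u\le u_b\}$, where $-\infty\le u_a\le0\le u_b\le\infty$ are constant on each component of $\Gamma$. This covers unrestricted controls, pure cooling, and insulated components.

The feasible set is closed, convex and contains $0$. Hence (1.2) has a unique solution $u$, and every feasible $v$ satisfies

$$c\|v-u\|_{L^r(\Sigma)}^r+\tfrac12\|\mathcal G(v-u)\|_{L^2(Q)}^2\le J(v)-J(u). \tag{1.3}$$

Functions on $\Sigma$ are extended by zero to $t<0$. We write $\mathbf x=(x,t)$,

$$\rho(\mathbf x,\mathbf x')=\max\{|x-x'|,|t-t'|^{1/2}\},\qquad q=d+1,$$

and $\nabla_\Gamma=(X_1,\dots,X_d)$ for the tangential gradient.

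Let $\Psi^\mu$ denote the time-invariant Volterra pseudodifferential operators of order $\mu$ on $\Gamma\times\mathbb R$, where $\partial_t$ has order two [19]. The Neumann-to-Dirichlet map $Nu=\mathcal Gu|_\Sigma$ belongs to $\Psi^{-1}$. This follows from the calculus in [19, 20] and the representation of $N$ by heat layer potentials [6]. Since $T$ is finite, we may cut off all kernels smoothly for $t-t'>T+1$. We use the following properties of $P\in\Psi^\mu$, see [9, 19].

* **(P1)** $P$ is causal, commutes with time shifts and preserves smoothness. Moreover $X_iP\in\Psi^{\mu+1}$, $\partial_tP\in\Psi^{\mu+2}$ and $[P,X_i]\in\Psi^\mu$.
* **(P2)** If $\mu=0$, then $P$ is bounded on $L^p$ for $1<p<\infty$. If $\mu=1$, it is bounded from $H^{1,1/2}$ to $L^2$.
* **(P3)** For $\mu\in\{0,1\}$ the kernel $K$ of $P$ is smooth off the diagonal, and $|\partial_t^m\nabla_\Gamma^lK|\le C\rho^{-q-\mu-l-2m}$.

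In particular, the components of

$$\mathcal Bu:=u\nu+\nabla_\Gamma Nu$$

are operators in $\Psi^0$.

**Lemma 1.1.** *For $u\in L^2(\Sigma)$ we have $|\nabla\mathcal Gu|\le\delta$ in $Q$ if and only if $|\mathcal Bu|\le\delta$ a.e. on $\Sigma$.*

*Proof.* If $u$ is smooth and vanishes near $t=0$, then $\nabla\mathcal Gu$ solves the heat equation with zero initial values and boundary values $\mathcal Bu$. By density and (P2), $\nabla\mathcal Gu$ is the caloric Poisson integral of $\mathcal Bu$ for every $u\in L^2(\Sigma)$. The Poisson kernel is nonnegative and has mass at most one, which gives one implication. The other holds because Poisson integrals attain their data in $L^2$ along parallel surfaces. ∎

## 2 Finite element discretization

Let $\mathcal T_h$ be a conforming quasi-uniform triangulation of $\bar\Omega$ into possibly curved simplices $F_K(\hat K)$. We assume $\|D^lF_K\|_\infty\le Ch^l$ for $l=1,2,3$ and $\|DF_K^{-1}\|_\infty\le C/h$, see [2]. Let $X_h$ be the corresponding space of continuous linear elements, with nodal interpolant $I_h$.

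We divide $(0,T]$ into intervals $I_n=(t_{n-1},t_n]$ of length $k$. We assume that $h$ is small and that

$$h^{\kappa}\le k\le h^{1/\kappa}\quad\text{for some fixed }\kappa\ge1. \tag{2.1}$$

The mean of $f$ over $I_n$ is denoted by $\bar f^n$, and $\bar\partial f^n=(f^n-f^{n-1})/k$. Sequences are identified with step functions. The discrete state $y_h=\mathcal G_hu$ is defined by $y_h^0=0$ and

$$(\bar\partial y_h^n,\chi)+(\nabla y_h^n,\nabla\chi)=(\bar u^n,\chi)_\Gamma\qquad\forall\chi\in X_h .$$

Guided by Lemma 1.1, we put $\mathcal B_hu=u\nu+\nabla_\Gamma\mathcal G_hu$ and consider

$$\min_{u\in U_h\cap U_{ad}}J_h(u)=\frac12\int_Q|\mathcal G_hu-y_0|^2+\frac\alpha r\int_\Sigma|u|^r\quad\text{subject to}\quad|\mathcal B_hu|\le\delta\ \text{ on }\Sigma. \tag{2.2}$$

For variational discretization $U_h=L^r(\Sigma)$. For piecewise constant controls, $U_h$ consists of the functions which are constant on each $E\times I_n$, where $E$ is a boundary face. We write $\Pi$ for the $L^2$-projection onto the latter space. In both cases (2.2) has a unique solution $u_h$, and the analogue of (1.3) holds.

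We set

$$\varepsilon=(h^2+k)^{1/4}.$$

The notation $A\lesssim B$ means that for every $\eta>0$ there is $C_\eta$ with $A\le C_\eta\varepsilon^{-\eta}B$. By (2.1), $|\log h|\lesssim1$.

Let $a(v,w)=(\nabla v,\nabla w)+(v,w)$, let $R_h$ be the associated Ritz projection, and put $\sigma_x(x')=h/(h+|x-x'|)$. Schatz [21, Theorem 3.1] proved that

$$(|z-R_hz|+|\nabla(z-R_hz)|)(x)\le C|\log h|\inf_{\chi\in X_h}\big\|\sigma_x\,(|z-\chi|+|\nabla(z-\chi)|)\big\|_{L^\infty(\Omega)}. \tag{2.3}$$

Without the weight this holds without the logarithm. Interpolation and duality then give

$$\|z-R_hz\|_{L^p}+h\|z-R_hz\|_{W^{1,p}}\le C_ph^l\|z\|_{W^{l,p}},\qquad l=1,2,\quad1<p<\infty. \tag{2.4}$$

Let $\Delta_h$ be the discrete Neumann Laplacian, and let $P_h$ be the $L^2$-projection onto $X_h$, which is $L^p$-stable. Discrete maximal regularity ([14] combined with [11]) states that

$$\bar\partial\chi-\Delta_h\chi=P_hf,\ \ \chi^0=0\quad\Longrightarrow\quad\|\bar\partial\chi\|_{L^p(Q)}+\|\Delta_h\chi\|_{L^p(Q)}\le C_p\|f\|_{L^p(Q)}. \tag{2.5}$$

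Finally,

$$\|(\mathcal G-\mathcal G_h)u\|_{L^2(Q)}\le C\varepsilon^3\|u\|_{L^2(\Sigma)},\qquad\|\mathcal G(u-\Pi u)\|_{L^2(Q)}\le C\varepsilon^2\|u\|_{L^2(\Sigma)}. \tag{2.6}$$

Both bounds follow by duality. For a right-hand side in $L^2(Q)$, the adjoint solution is approximated with the standard orders $\varepsilon^4$ in $L^2(Q)$ and $\varepsilon^2$ in $L^2(H^1)$, hence with order $\varepsilon^3$ in $L^2(\Sigma)$. Its trace lies in $H^{1,1/2}(\Sigma)$, which gives the second bound.

**Smoothing of controls.** Up to Proposition 2.4 the mesh plays no role, and $\varepsilon$ may be any small number.

Let $\Phi_\xi$, $\xi\in\mathbb R^d$, be the time-one flow on $\Gamma$ of the vector field $X_\xi=\sum_i\xi_iX_i$. Fix a smooth even probability density $\varrho$ on $\mathbb R^d$ which is positive for $|\xi|\le2$ and supported in $|\xi|<3$. Fix also a smooth probability density $\theta$ with support in $(0,\frac12)$.

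Let $\ell_j=2^j\varepsilon$ for $0\le j\le j_*$, where $j_*$ is maximal with $\ell_{j_*}\le\ell_*$ and $\ell_*$ is a small constant depending on $\Gamma$. With $\lambda_j=4^{-j}/\sum_{i\le j_*}4^{-i}$ we define

$$S_jf(x,t)=\int_{\mathbb R^d}\int_0^1\varrho(\xi)f(\Phi_{\ell_j\xi}(x),t-\ell_j^2s)\,ds\,d\xi,\qquad\Theta f(x,t)=\int\theta(s)f(x,t-\varepsilon^2s)\,ds,$$

$$S'=\sum_j\lambda_jS_j,\qquad S=\Theta S'.$$

The large scales are included to control the nonlocal part of $\mathcal B$. Note that $S$ maps $U_{ad}$ into itself.

Let $Z_\ell(\mathbf x)=\{\mathbf x'\mid\rho(\mathbf x,\mathbf x')<\ell,\ t'<t\}$. After rescaling by $\ell_j$, the map $\xi\mapsto\Phi_{\ell_j\xi}(x)$ is a smooth perturbation of the orthogonal projection onto the tangent space. Hence the kernel of $S_j$ lies between $c\ell_j^{-q}1_{Z_{\ell_j}}$ and $C\ell_j^{-q}1_{Z_{3\ell_j}}$. The kernel $\mathsf s(\mathbf x,\mathbf x')$ of $S$ is smooth and vanishes for $t'\ge t$. Its derivatives in either variable satisfy

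$$|\partial_t^m\nabla_\Gamma^l\mathsf s|\le C\varepsilon^{-l-2m}\sum_j\lambda_j\ell_j^{-q}1_{\{\rho\le3\ell_j\}}. \tag{2.7}$$

In Lemmas 2.1–2.3, $u$ is any function on $\Sigma$ with $|u|\le\delta$, and $v=Su$, $z=\mathcal Gv$. Then $v$ is smooth and vanishes for $t\le0$. From (2.7) and the parabolic Schauder estimates we obtain $\|z\|_\infty\le C$ and

$$\|\partial_t^m\nabla_\Gamma^lv\|_\infty\le C\varepsilon^{-l-2m},\qquad\|\partial_t^mD^lz\|_\infty\lesssim\varepsilon^{1-l-2m}\quad(l+2m\ge1). \tag{2.8}$$

**Lemma 2.1.** *With $V(\mathbf x)=\int\mathsf s(\mathbf x,\mathbf x')|u(\mathbf x')-v(\mathbf x)|^r\,d\mathbf x'$ we have, for every $\eta>0$,*

$$J(v)+c\int_\Sigma V\le J(u)+C_\eta\varepsilon^{2-\eta}.$$

*Proof.* Let $\phi$ belong to the parabolic Hölder space $C^{2-\eta,1-\eta/2}$. The adjoint $S^*\phi$ is an average of time shifts of $\phi\circ\Phi_{-\ell_j\xi}$, multiplied by the Jacobian of $\Phi_{-\ell_j\xi}$. The terms linear in $\xi$ cancel because $\varrho$ is even. Therefore

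$$|S^*\phi-\phi|\le C\sum_j\lambda_j\ell_j^{2-\eta}\,\|\phi\|_{C^{2-\eta,1-\eta/2}}\le C_\eta\varepsilon^{2-\eta}\|\phi\|_{C^{2-\eta,1-\eta/2}} .$$

Uniform convexity gives $|v|^r+cV\le S(|u|^r)$. Taking $\phi=1$ settles the control cost.

The tracking term changes by $\int_Qf\,\mathcal G(v-u)$, where $f=\frac12\mathcal G(u+v)-y_0$ is bounded. This equals $\int_\Sigma u\,(S^*\phi-\phi)$, where $\phi$ solves $-\phi_t-\Delta\phi=f1_Q$ with $\partial_\nu\phi=0$ and $\phi=0$ for $t\ge T$. This function is bounded in $W_p^{2,1}$ for every $p<\infty$, hence in $C^{2-\eta,1-\eta/2}$. ∎

For a fixed point $\mathbf x$ we put

$$[f]_\ell=\Big(\ell^{-q}\int_{Z_\ell(\mathbf x)}|f|^2\Big)^{1/2},\qquad\omega(f)(\mathbf x)=\min_c\Big(\sum_{j\le j_*}4^{-j}[f-c]_{\ell_j}^2\Big)^{1/2}.$$

The map $f\mapsto\omega(f)(\mathbf x)$ is a seminorm. If $|f|\le\delta$, the minimizing constant satisfies $|c|\le\delta$ and

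$$[f-c]_\ell\le C\,\frac\ell\varepsilon\,(\omega(f)+\varepsilon)\qquad\text{for all }\ell\ge\varepsilon. \tag{2.9}$$

All local errors will be measured by

$$W:=\big(\Theta(\omega(u)^2)\big)^{1/2}.$$

**Lemma 2.2.** *On $\Sigma$ we have $|\mathcal BSu-S\mathcal Bu|\lesssim\varepsilon(W+\varepsilon)$.*

*Proof.* Let $U_\xi f=f\circ\Phi_\xi$ and $P_i=[\mathcal B,X_i]$. Taylor's formula for $s\mapsto U_{(1-s)\xi}\mathcal BU_{s\xi}$ gives

$$\mathcal BU_\xi=U_\xi\mathcal B+\sum_i\xi_iU_\xi P_i+\int_0^1(1-s)\,U_{(1-s)\xi}\,[[\mathcal B,X_\xi],X_\xi]\,U_{s\xi}\,ds .$$

By (P1) and (P2), the last operator has norm at most $C_p|\xi|^2$ on $L^p$. Averaging, we obtain $\mathcal BS'u-S'\mathcal Bu=E_1+E_2$, where

$$E_1(x,t)=\sum_{i,j}\lambda_j\ell_j\int\!\!\int_0^1\xi_i\varrho(\xi)(P_iu)(\Phi_{\ell_j\xi}(x),t-\ell_j^2s)\,ds\,d\xi,\qquad\|E_2\|_{L^p}\le C_p\sum_j\lambda_j\ell_j^2\lesssim\varepsilon^2 .$$

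To estimate $E_1(\mathbf x)$, take $c$ from (2.9) for $f=u$. By causality only times $t'<t$ matter. There we split $u=c+u_1+u_2$ with $u_1=(u-c)1_{Z_{12\ell_j}}$.

The function $P_ic$ is smooth, so its oscillation on $Z_{3\ell_j}$ is at most $C\ell_j$. By (P2) and (2.9),

$$[P_iu_1]_{3\ell_j}\le C2^j(\omega(u)+\varepsilon).$$

By (P3), the oscillation of $P_iu_2$ on $Z_{3\ell_j}$ is at most

$$C\sum_\ell\frac{\ell_j}\ell[u-c]_\ell\le C|\log\varepsilon|\,2^j(\omega(u)+\varepsilon),$$

where $\ell$ runs through the dyadic radii between $\ell_j$ and a fixed constant. Constants do not contribute to $E_1$, since $\int\xi_i\varrho=0$. Thus

$$|E_1|\lesssim\sum_j\lambda_j\ell_j2^j(\omega(u)+\varepsilon)\lesssim\varepsilon(\omega(u)+\varepsilon),$$

and Jensen's inequality gives $|\Theta E_1|\lesssim\varepsilon(W+\varepsilon)$.

It remains to bound $\Theta E_2=\nabla z-S\mathcal Bu-\Theta E_1$. This function has Lipschitz constant at most $C\varepsilon^{-M}$ for a fixed $M$. For the first term this is (2.8), and the other two are smooth kernels applied to functions bounded in $L^2$. Comparing with means over sets of diameter $\varepsilon^{M+2}$, we find

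$$\|\Theta E_2\|_\infty\le C\varepsilon^2+C\varepsilon^{-(M+2)d/p}\|E_2\|_{L^p}.$$

Since $p$ is arbitrary, $\|\Theta E_2\|_\infty\lesssim\varepsilon^2$. ∎

**Lemma 2.3.** *On $\Sigma$ we have $\varepsilon|D^2z|\lesssim W+\varepsilon$.*

*Proof.* We first estimate $\omega(v)$. The kernel bound for $S_j$ gives

$$[S_ju-c]_{\ell_i}\le C[u-c]_{4\max\{\ell_i,\ell_j\}}.$$

For $j\le i$ this follows from Jensen's inequality and Fubini's theorem, and for $j>i$ from a pointwise bound. By (2.9), $[S'u-c]_{\ell_i}\le C2^i(\omega(u)+\varepsilon)$. Consequently

$$\omega(v)\le\Theta\,\omega(S'u)\lesssim W+\varepsilon. \tag{2.10}$$

Next, suppose that $\|\partial_t^m\nabla_\Gamma^lf\|_\infty\lesssim\varepsilon^{-l-2m}$ for all $l,m$. Then, for $\ell\in\{\varepsilon,3\varepsilon\}$,

$$\sup_{Z_\ell}\big(|f|+\varepsilon|\nabla_\Gamma f|+\varepsilon^2|f_t|\big)\lesssim[f]_\ell+\varepsilon. \tag{2.11}$$

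To see this, rescale $Z_\ell$ to unit size and use $\|f\|_{C^1}\le C_M(\tau^{-1-d/2}\|f\|_{L^2}+\tau^{M-1}\|f\|_{C^M})$ with $\tau=\varepsilon^\eta$ and $M$ large.

On $\Sigma$, the entries of $D^2z$ are combinations with smooth coefficients of $X_i\mathcal Bv$ and $\Delta z=\partial_tNv$. Hence $D^2z=Pv$ with $P\in\Psi^1$.

Take $c$ from (2.9) for $f=v$. Let $\gamma$ be a cut-off function at scale $\varepsilon$ which equals one for $\rho(\mathbf x,\cdot)\le2\varepsilon$ and vanishes for $\rho(\mathbf x,\cdot)\ge3\varepsilon$. We have $|Pc|\le C$. On $Z_\varepsilon$, (P3) and (2.9) give

$$|P((1-\gamma)(v-c))|\le C\sum_\ell\ell^{-1}[v-c]_\ell\lesssim\varepsilon^{-1}(\omega(v)+\varepsilon).$$

By causality we may replace $g=\gamma(v-c)$ after time $t$ by its even reflection. Then (P2) and (2.11) yield

$$[Pg]_\varepsilon\le C\big(\varepsilon^{-1}[g]_{3\varepsilon}+[\nabla_\Gamma g]_{3\varepsilon}+\varepsilon[g_t]_{3\varepsilon}\big)\lesssim\varepsilon^{-1}(\omega(v)+\varepsilon).$$

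Thus $[\varepsilon D^2z]_\varepsilon\lesssim\omega(v)+\varepsilon$. We conclude by applying (2.11) to $f=\varepsilon D^2z$ and using (2.10). ∎

The next proposition is the central step. It shows that the smoothed state stays away from the bound wherever its second derivatives are large.

**Proposition 2.4.** *Let $w:\Sigma\to\mathbb R^d$ satisfy $|w|\le\delta$, and put $u=w\cdot\nu$, $z=\mathcal GSu$. For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that*

$$|\nabla z|+c_\eta\varepsilon^{2+\eta}|D^2z|^2\le\delta+\|S(\mathcal Bu-w)\|_{L^\infty(\Sigma)}+C_\eta\varepsilon^{2-\eta}\qquad\text{in }\bar Q. \tag{2.12}$$

*Proof.* By the lower bound for the kernels of $S_j$,

$$|S'w(\mathbf x)|^2=S'(|w|^2)(\mathbf x)-S'\big(|w-S'w(\mathbf x)|^2\big)(\mathbf x)\le\delta^2-c\,\omega(w)(\mathbf x)^2 .$$

Since $\nu$ is smooth, $\omega(u)^2\le2\omega(w)^2+C\varepsilon^2|\log\varepsilon|$. Taking square roots in the previous inequality and applying $\Theta$, we get

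$$|Sw|\le\delta-cW^2+C\varepsilon^2|\log\varepsilon| .$$

On $\Sigma$ we write

$$\nabla z=Sw+S(\mathcal Bu-w)+(\mathcal BSu-S\mathcal Bu).$$

By Lemma 2.2 and Young's inequality, the last term is at most $\frac c2W^2+C_\eta\varepsilon^{2-\eta}$. By Lemma 2.3, $c_\eta\varepsilon^{2+\eta}|D^2z|^2\le\frac c2W^2+C\varepsilon^2$. This proves (2.12) on $\Sigma$.

The left-hand side of (2.12) is a convex function of solutions of the heat equation, and it vanishes at $t=0$. The maximum principle extends the bound to $\bar Q$. ∎

**Consistency of the discrete constraint.** We begin with two elliptic estimates.

**Lemma 2.5.** *(a) Let $g\in L^\infty(\Gamma)$ have mean value zero on every boundary face. Let $\zeta_h(g)\in X_h$ solve $a(\zeta_h(g),\chi)=(g,\chi)_\Gamma$ for all $\chi\in X_h$. Then, for $1<p<\infty$,*

$$|\nabla\zeta_h(g)(x)|\lesssim\|\sigma_xg\|_{L^\infty(\Gamma)},\qquad\|\zeta_h(g)\|_{L^p(\Omega)}\lesssim h\|g\|_{L^\infty(\Gamma)} .$$

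*(b) For smooth $\phi$ we have $\|\phi-R_h\phi\|_{L^1(\Gamma)}\lesssim h^2\|\phi\|_{W^{3,1}(\Omega)}$.*

*Proof.* For any $g\in L^\infty(\Gamma)$ put $g_E=\|g\|_{L^\infty(E)}$. On each face $E$ let $\tilde g_E$ be the product of the face bubble and an element of $X_h|_E$, chosen so that $g-\tilde g_E$ is orthogonal to $X_h|_E$. Then $|\tilde g_E|+h|\nabla_\Gamma\tilde g_E|\le Cg_E$.

Let $G$ be the Neumann function of $-\Delta+1$. It satisfies $|D_x^lD_{x'}^mG|\le C|x-x'|^{2-d-l-m}$ for $l+m\ge1$, see [12]. Put

$$\zeta_E=\int_EG(\cdot,x')\tilde g_E(x')\,dx',\qquad\zeta=\sum_E\zeta_E,\qquad\sigma_E=\frac h{h+\operatorname{dist}(\cdot,E)} .$$

Then $|\nabla\zeta_E|\lesssim g_E\sigma_E^{d-1}$. Away from $E$ this is immediate. Near $E$, subtract from $\tilde g_E$ its value at the nearest boundary point, and use the Lipschitz bound and the smoothness of $\int_\Gamma G(\cdot,x')\,dx'$.

If $\int_Eg=0$, we may also subtract $G(\cdot,x_E)$ with $x_E\in E$ in the far field. This gives

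$$|\nabla\zeta_E|\lesssim g_E\sigma_E^d,\qquad|\zeta_E|\lesssim hg_E\sigma_E^{d-1}.$$

We also have $\sum_E\sigma_E^{d-1}\le C|\log h|$ and $\sigma_x(x')\sigma_E(x')\le C\sigma_E(x)$.

(a) Summing over $E$, we obtain

$$\sigma_x(|\zeta|+|\nabla\zeta|)\lesssim\|\sigma_xg\|_\infty,\qquad|\zeta|+h|\nabla\zeta|\lesssim h\|g\|_\infty .$$

Since $\zeta_h(g)=R_h\zeta$, the claims follow from (2.3) and (2.4).

(b) Let $|g|\le1$, $\tilde g=\sum_E\tilde g_E$ and $s=\operatorname{dist}(\cdot,\Gamma)$. Summation gives $\|\zeta\|_{W^{1,\infty}}\lesssim1$, and interior estimates give $|D^2\zeta|\lesssim1/s$. So $\zeta-I_h\zeta$ and its gradient are $\lesssim h/(h+s)$. Because

$$\sigma_x(x')\,\frac h{h+s(x')}\le\frac h{h+s(x)},$$

(2.3) shows that $\zeta-R_h\zeta$ and its gradient satisfy the same bound. With the Clément interpolant $\phi_I$ of $\phi$ [2],

$$(g,\phi-R_h\phi)_\Gamma=(g-\tilde g,\phi-\phi_I)_\Gamma+a(\zeta-R_h\zeta,\phi-\phi_I)\lesssim h^2\int_\Omega\frac{|\phi|+|\nabla\phi|+|D^2\phi|}{h+s}.$$

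By the trace inequality on parallel surfaces, the integral is at most $C|\log h|\,\|\phi\|_{W^{3,1}}$. ∎

**Lemma 2.6.** *Let $v$ be smooth and vanish for $t\le0$, and let $z=\mathcal Gv$. Take either $z_h=\mathcal G_hv$ and $g=0$, or $z_h=\mathcal G_h\Pi v$ and $g^n=(\Pi v)^n-\bar v^n$. Then*

$$z_h^n=R_h\bar z^n+\zeta_h(g^n)+\vartheta^n,$$

*where, for $1<p<\infty$,*

$$\|\vartheta\|_{L^p(W^{1,p})}\lesssim\varepsilon^3\|z\|_{W_p^{2,1}(Q)}+\varepsilon^5\|z_t\|_{W_p^{2,1}(Q)}+\varepsilon\|g\|_\infty+\varepsilon^3\|\bar\partial g\|_\infty. \tag{2.13}$$

*Proof.* Put $e^n=z(t_n)-R_h\bar z^n-\zeta_h(g^n)$ and $f^n=R_h\bar z^n+\zeta_h(g^n)-\bar z^n$. Integrating (1.1) over $I_n$ shows that

$$\bar\partial\vartheta-\Delta_h\vartheta=P_h(\bar\partial e+f),\qquad\vartheta^0=e^0=0 .$$

We apply (2.5) to this equation and to its partial sums in time. With norms in $L^p(Q)$, this gives

$$\|\Delta_h\vartheta\|\le C(\|\bar\partial e\|+\|f\|),\qquad\|\vartheta\|\le C(\|e\|+\|f\|).$$

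By (2.4) and Lemma 2.5(a),

$$\|e\|+\|f\|\lesssim\varepsilon^4\|z\|_{W_p^{2,1}}+h\|g\|_\infty,\qquad\|\bar\partial e\|\lesssim\varepsilon^4\|z_t\|_{W_p^{2,1}}+h\|\bar\partial g\|_\infty .$$

Every $\chi\in X_h$ is the Ritz projection of the solution $\psi$ of $\psi-\Delta\psi=\chi-\Delta_h\chi$, $\partial_\nu\psi=0$. Elliptic regularity, interpolation for $\psi$, and (2.4) therefore give

$$\|\chi\|_{W^{1,p}}\le C\big(\varepsilon^{-1}\|\chi\|_{L^p}+\varepsilon\|\Delta_h\chi\|_{L^p}\big).$$

Since $h\le\varepsilon^2$, these inequalities imply (2.13). ∎

**Lemma 2.7.** *Let $|u|\le\delta$, $v=Su$ and $z=\mathcal Gv$.*

*(a) We have $|\nabla\mathcal G_h\Pi v-\nabla z|\lesssim\varepsilon^2(1+|D^2z|)$ in $Q$ and $|\mathcal B_h\Pi v-\nabla z|\lesssim\varepsilon^2(1+|D^2z|)$ on $\Sigma$.*

*(b) We have $\|S(\mathcal Bu-\mathcal B_hu)\|_{L^\infty(\Sigma)}\lesssim\varepsilon^2$.*

*Proof.* (a) We use the second case of Lemma 2.6. By (2.8), $\|g\|_\infty\le C\varepsilon$ and $\|\bar\partial g\|_\infty\le C/\varepsilon$, and the right-hand side of (2.13) is $\lesssim\varepsilon^2$. Inverse estimates in space and time, with (2.1) and large $p$, give $\|\nabla\vartheta\|_\infty\lesssim\varepsilon^2$.

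Fix $x\in\bar\Omega$ and $t\in I_n$, and let $M=1+|D^2z(x,t)|$. For $t'\in I_n$, (2.8) implies

$$(|z|+|\nabla z|+|D^2z|)(x',t')\lesssim M+\varepsilon^{-2}|x-x'|.$$

Recall that $v=\partial_\nu z$. Hence $g^n$, $\bar z^n-I_h\bar z^n$ and $\nabla(\bar z^n-I_h\bar z^n)$ are all

$$\lesssim h\big(M+\varepsilon^{-2}(h+|x-x'|)\big)$$

at the point $x'$. After multiplication by $\sigma_x(x')$ this is $\lesssim\varepsilon^2M$. From (2.3) and Lemma 2.5(a) we obtain

$$|\nabla(R_h\bar z^n-\bar z^n)(x)|+|\nabla\zeta_h(g^n)(x)|\lesssim\varepsilon^2M .$$

We also have $|\nabla\bar z^n-\nabla z|\lesssim k\varepsilon^{-2}\le\varepsilon^2$, and $|g^n(x)|\lesssim\varepsilon^2M$ if $x\in\Gamma$. This proves both estimates.

(b) Fix $\mathbf x\in\Sigma$ and an index $i$, and let $\psi(x',t')=X_i^*\mathsf s(\mathbf x,(x',T-t'))$, where the adjoint $X_i^*$ acts on $x'$. This function is smooth and vanishes for $t'\le0$. The boundary traces of $\mathcal G$ and $\mathcal G_h$ are self-adjoint up to time reversal. Therefore

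$$|SX_i(\mathcal G-\mathcal G_h)u\,(\mathbf x)|\le\delta\,\|(\mathcal G-\mathcal G_h)\psi\|_{L^1(\Sigma)} .$$

Let $p>1$, $p'=p/(p-1)$, $\beta=(q+1)/p'$ and $\phi=\mathcal G\psi$. By (2.7),

$$\|\partial_t^m\nabla_\Gamma^l\psi\|_{L^p}\le C\varepsilon^{-1-l-2m-q/p'}.$$

The norm of $\phi$ in $W_p^{2l,l}(Q)$ is bounded by the anisotropic Sobolev norm of $\psi$ of order $2l-1-1/p$, see [22]. Interpolation gives

$$\|\phi\|_{W_p^{2,1}}\le C\varepsilon^{-1-\beta},\qquad\|\phi\|_{W_p^{4,2}}\le C\varepsilon^{-3-\beta},\qquad\|\phi\|_{L^p(W^{3,p})}+\|\phi_t\|_{L^p(W^{1,p})}\le C\varepsilon^{-2-\beta}.$$

The first case of Lemma 2.6, Lemma 2.5(b) and the trace theorem now yield

$$\|(\mathcal G-\mathcal G_h)\psi\|_{L^1(\Sigma)}\lesssim k\|\phi_t\|_{L^p(W^{1,p})}+h^2\|\phi\|_{L^p(W^{3,p})}+\|\vartheta\|_{L^p(W^{1,p})}\lesssim\varepsilon^{2-\beta}.$$

Since $\beta\to0$ as $p\to1$, the claim follows. ∎

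**Error estimates.** We can now prove the main result.

**Theorem 2.8.** *Assume (2.1). Let $u$ solve (1.2), and let $u_h$ solve (2.2) with either choice of $U_h$. Put $y=\mathcal Gu$ and $y_h=\mathcal G_hu_h$. Then for every $\eta>0$*

$$|J(u)-J_h(u_h)|+\|y-y_h\|_{L^2(Q)}^2+\|u-u_h\|_{L^r(\Sigma)}^r\le C_\eta(h+\sqrt k)^{1-\eta}. \tag{2.14}$$

*The control $\tilde u_h=\min\{1,\delta/\|\nabla\mathcal GSu_h\|_\infty\}\,Su_h$ is feasible for (1.2), and $J(\tilde u_h)-J(u)$ satisfies the same bound. All statements remain true if the element-wise constraint $|\nabla\mathcal G_hu|\le\delta$ in $Q$ is added to (2.2).*

*Proof.* By Lemma 1.1 we may apply Proposition 2.4 with $w=\mathcal Bu$. Let $z=\mathcal GSu$. Young's inequality gives

$$C_\eta\varepsilon^{2-\eta}(1+|D^2z|)\le c_\eta\varepsilon^{2+\eta}|D^2z|^2+C_\eta'\varepsilon^{2-3\eta}.$$

Together with Lemma 2.7(a), this shows that $|\nabla z|$, $|\nabla\mathcal G_h\Pi Su|$ and $|\mathcal B_h\Pi Su|$ are bounded by $\delta+e$ for a number $0\le e\lesssim\varepsilon^2$. Hence $v=\frac\delta{\delta+e}Su$ is feasible for (1.2), and $\Pi v$ is feasible for every version of the discrete problem.

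Next we apply Proposition 2.4 with $w=\mathcal B_hu_h$, whose normal component is $u_h$. By Lemma 2.7(b),

$$\|\nabla\mathcal GSu_h\|_\infty\le\delta+C_\eta\varepsilon^{2-\eta}.$$

So the scaling factor in $\tilde u_h$ differs from one by $\lesssim\varepsilon^2$.

All controls involved are bounded by $\delta$, and $J$ is Lipschitz continuous on such controls. Write $A\preceq B$ if $(A-B)^+\lesssim\varepsilon^2$. Optimality, Lemma 2.1, (2.6) and $\|\Pi v\|_{L^r}\le\|v\|_{L^r}$ give

$$J(u)\le J(\tilde u_h)\preceq J(u_h)\preceq J_h(u_h)\le J_h(\Pi v)\preceq J(v)\preceq J(u).$$

Thus any two of these numbers differ by $\lesssim\varepsilon^2$. From (1.3) and its discrete analogue we infer

$$\|v-u\|_{L^r}^r+\|\Pi v-u_h\|_{L^r}^r+\|\mathcal Gv-y\|_{L^2}^2+\|\mathcal G_h\Pi v-y_h\|_{L^2}^2\lesssim\varepsilon^2 .$$

Finally, $\|v-\Pi v\|_\infty\le C\varepsilon$ by (2.8), and $\|\mathcal Gv-\mathcal G_h\Pi v\|_{L^2}\le C\varepsilon^2$ by (2.6). Since $r\ge2$ and $\varepsilon^2$ is comparable to $h+\sqrt k$, the triangle inequality proves (2.14). ∎

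On each face, $|\nabla_\Gamma y_h|$ varies only by a factor $1+O(h)$. The theorem therefore also holds if this quantity is evaluated at one point per face, since it suffices to divide $u_h$ by $1+Ch$ in the second step of the proof. For piecewise constant controls this leaves one second-order cone constraint per boundary face and time step. The proof does need the boundary constraint. It does not cover a scheme with element-wise constraints alone.

The same comparison yields regularity of the optimal control.

**Theorem 2.9.** *For every $0<s<1$, the solution $u$ of (1.2) satisfies*

$$\int_\Sigma\int_\Sigma\frac{|u(\mathbf x')-u(\mathbf x'')|^r}{\rho(\mathbf x',\mathbf x'')^{q+2s}}\,d\mathbf x'\,d\mathbf x''<\infty .$$

*In particular, $u\in H^{s,s/2}(\Sigma)$ for all $s<1$ if $r=2$.*

*Proof.* Let $\varepsilon$ be any small number. By Proposition 2.4, a multiple $\lambda Su$ with $0\le1-\lambda\lesssim\varepsilon^2$ is feasible. Optimality of $u$ and Lemma 2.1 give $\int_\Sigma V\lesssim\varepsilon^2$.

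We have $\mathsf s(\mathbf x,\mathbf x')\ge c\varepsilon^{-q}$ if $|x-x'|<\varepsilon$ and $\varepsilon^2/2<t-t'<\varepsilon^2$. Suppose that $\rho(\mathbf x',\mathbf x'')<\varepsilon/2$ and $t',t''<T-\varepsilon^2$. Then this lower bound holds for both points on a set of $\mathbf x\in\Sigma$ of measure at least $c\varepsilon^q$. For later times we use $|u|\le\delta$. Therefore

$$\iint_{\rho<\varepsilon/2}|u(\mathbf x')-u(\mathbf x'')|^r\le C\varepsilon^q\int_\Sigma V+C\varepsilon^{q+2}\lesssim\varepsilon^{q+2}.$$

Summation over dyadic values of $\varepsilon$ proves the claim. ∎

## 3 An example with sharp order of convergence

We take $d=r=2$, $\alpha=\delta=1$ and $\Omega=\{1<|x|<1+\pi\}$, with coordinates $s=|x|-1$ and the polar angle $\varphi$. The inner circle $\Gamma_0$ is insulated, that is, $u_a=u_b=0$ there. On the outer circle $\Gamma_1$ the control is unrestricted.

**Theorem 3.1.** *There are $T>0$, $y_0\in C^\infty(\bar Q)$ and a quasi-uniform family of curved triangulations such that, for $h^2/2\le k\le h^2$ and either choice of $U_h$, the solutions of (1.2) and (2.2) satisfy*$$\|u-u_h\|_{L^2(\Sigma)}\ge c\sqrt h$$

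*for all small $h$ in this family, with some $c>0$. The optimal control $u$ is smooth.*

A perturbation of size $h$ can move a quadratic contact point by $\sqrt h$. This effect is known from semi-infinite control problems, see [16]. We produce the perturbation by bisecting a single triangle.

**The continuous solution.** We use the classical series solution of the sideways heat equation, as in [13]. Choose $b_0,b_1\in C_c^\infty(0,1)$ of Gevrey order $3/2$ such that $0\le b_1\le1$, $b_1=1$ on an interval, and $b_0'=1$ on $\operatorname{supp}b_1$. Put $a_i(t)=b_i(t/T)$.

Let $Y_{0,0}=1$ and $Y_{1,0}=\frac12(|x|+|x|^{-1})\sin\varphi$. For $m\ge1$ let $Y_{i,m}$ have the same angular dependence as $Y_{i,0}$ and solve $\Delta Y_{i,m}=Y_{i,m-1}$ with zero Cauchy data on $\Gamma_0$. These are ordinary differential equations, and $|Y_{i,m}|\le C^{m+1}s^{2m}/(2m)!$. Hence

$$y=\sum_{m\ge0}\big(a_0^{(m)}Y_{0,m}+a_1^{(m)}Y_{1,m}\big)$$

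is a smooth solution of the heat equation which vanishes near $t=0$ and $t=T$. On $\Gamma_0$ we have

$$\partial_\nu y=0,\qquad y=a_0(t)+a_1(t)\sin\varphi .$$

On $\Gamma_1$ we have $|\nabla y|\le\frac12(1+(1+\pi)^{-2})+O(1/T)$. We fix $T$ so large that this is less than one. Then $u=\partial_\nu y$ is feasible.

Let $\theta_0$ be a smooth probability density supported in $\{a_1=1\}$, and let $x_0=(1,0)$. For controls $g$ vanishing on $\Gamma_0$ put

$$L(g)=\int_0^T\theta_0(t)\,\partial_\varphi\mathcal Gg(x_0,t)\,dt=\int_0^T\!\!\int_{\Gamma_1}\psi g .$$

The function $\psi$ is smooth and vanishes near $t=T$. Choose a smooth function $p$ with $\partial_\nu p=0$, $p(T)=0$ and $p=-u-\psi$ on $\Gamma_1$. Set $y_0=y+p_t+\Delta p$. Then $J'(u)=-L$, so that

$$J(v)=J(u)-L(v-u)+\tfrac12\|\mathcal G(v-u)\|_{L^2(Q)}^2+\tfrac12\|v-u\|_{L^2(\Sigma)}^2\qquad\forall v\in U_{ad}. \tag{3.1}$$

Feasible controls satisfy $L(v)\le1=L(u)$. Hence $u$ is optimal.

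**The meshes.** Let $\pi/h$ be an integer. Cover the $(\varphi,s)$-cylinder by squares of side $h$, cut along parallel diagonals, and use elements which are linear in $(\varphi,s)$. The element diameters are comparable to $h$. Let $I_h^0$ and $R_h^0$ be the interpolant and the Ritz projection on this mesh. For smooth $z$ we claim that

$$\|R_h^0z-I_h^0z\|_{W^{1,\infty}}\le Ch^{3/2}. \tag{3.2}$$

To see this, expand $a(z-I_h^0z,\chi)$ in powers of $h$ for a nodal basis function $\chi$. The interpolation error of a quadratic polynomial is lattice periodic, so the term of order $h^2$ vanishes. At boundary nodes one uses here that the boundary basis functions sum to a function of $s$ which is linear in the first layer. At interior nodes the term of order $h^3$ vanishes as well, by point symmetry. Consequently

$$|a(z-I_h^0z,\chi)|\le Ch^2\|\chi\|_{W^{1,1}}$$

for all discrete $\chi$. The stability in (2.4) and duality give $\|R_h^0z-I_h^0z\|_{W^{1,4}}\le Ch^2$. An inverse estimate yields (3.2).

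Now bisect one edge on $\Gamma_0$ and join its midpoint to the opposite vertex. Let $\chi_*$ be the new nodal basis function and $\chi_\perp=\chi_*-R_h^0\chi_*$. The number $A_h=a(\chi_\perp,\chi_\perp)$ is bounded above and below, because $\chi_*$ has bounded energy and a fixed $H^1$-distance from the linear functions on the bisected triangle. The Ritz projection on the new mesh is

$$R_hz=R_h^0z+A_h^{-1}a(z-R_h^0z,\chi_*)\,\chi_\perp. \tag{3.3}$$

On $\Gamma_0$ define

$$D_h=\frac h{12TA_h}\,\partial_\varphi\chi_\perp,\qquad m_h=\max|D_h| .$$

The derivative $\partial_\varphi\chi_\perp$ jumps by $4/h$ at the new node, and it is $O(1/h)$ by an inverse estimate. Thus $0<m_0\le m_h\le C$ for a constant $m_0$. By (2.3), $D_h=o(1)$ uniformly at distances of at least $h^{3/4}$ from the new node.

Reflecting the mesh if necessary, we may assume that $D_h(x_1)=m_h$ at a point $x_1$ in the interior of an edge. We rotate the mesh so that the new node has the angle $\varphi_0=\sqrt{m_0h}$. Then $x_1$ has the angle $\varphi_0+O(h^{3/4})$.

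**Two expansions.** For $0\le\beta\le\varphi_0$ let $y^\beta$ and $u^\beta$ result from $y$ and $u$ by replacing $\varphi$ with $\varphi+\beta$. On the bisected triangle, the boundary condition and the heat equation give

$$y^\beta_{\varphi\varphi}=O(\sqrt h),\qquad y^\beta_{\varphi s}=O(h),\qquad y^\beta_{ss}=a_0'+O(\sqrt h).$$

The derivative $\partial_s\chi_*$ vanishes on one half of this triangle and equals $-2/h$ on the other. That half has area $h^2/4$, and its centroid lies at $s=h/3$. With (3.2) we obtain

$$a(y^\beta-R_h^0y^\beta,\chi_*)=a_0'\,\frac{h^2}4\Big(\frac h3-\frac h2\Big)\Big(-\frac2h\Big)+o(h^2)=\frac{a_0'h^2}{12}+o(h^2).$$

We apply Lemma 2.6 to $\Pi u^\beta$. The data are now smooth independently of $h$, so $\|\nabla\vartheta\|_\infty\lesssim h^{3/2}$. Moreover $g^n=O(h)$ vanishes on $\Gamma_0$, so $|\nabla\zeta_h(g^n)|\lesssim h^2$ there by Lemma 2.5(a). From (3.2) and (3.3) we conclude that

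$$\partial_\varphi\mathcal G_h\Pi u^\beta=\partial_\varphi I_h^0y^\beta+hTa_0'(t)D_h+o(h)\qquad\text{uniformly on }\Gamma_0\times(0,T). \tag{3.4}$$

Here $Ta_0'=1$ on $\operatorname{supp}a_1$, and $\partial_\varphi I_h^0y^\beta$ is the edge-wise mean of $a_1(t)\cos(\varphi+\beta)$. The same decomposition shows that $|\mathcal B_h\Pi u^\beta|<1$ on $\Gamma_1$ for small $h$.

The second expansion concerns an arbitrary $g\in L^2(\Sigma)$ which vanishes on $\Gamma_0$. We claim that

$$\Big|\int_0^T\theta_0\,\partial_\varphi\mathcal G_hg(x_1,t)\,dt-L(g)\Big|\le C\sqrt h\,\|g\|_{L^2(\Sigma)}. \tag{3.5}$$

Put $Z=\int\theta_0\mathcal Gg\,dt$ and $Z_h=\int\theta_0\mathcal G_hg\,dt$. Local parabolic regularity gives $\|Z\|_{C^2(\{s\le2\})}\le C\|g\|$. We integrate and sum by parts in time and use (2.6). For all $\chi\in X_h$ vanishing on $\Gamma_1$ this yields

$$a(Z_h-Z,\chi)=(f,\chi),\qquad\|f\|_{L^2}+\|Z_h-Z\|_{L^2}\le Ch^{3/2}\|g\| .$$

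Let $\gamma$ be a cut-off function with $\gamma=1$ for $s\le1$ and $\gamma=0$ for $s\ge2$, and let $e_h=Z_h-R_h(\gamma Z)$. Then $a(e_h,\chi)=(f,\chi)$ for all $\chi\in X_h$ supported in $\{s\le1\}$. The local energy estimate [17, 21] and (2.4) give

$$\|e_h\|_{H^1(\{s<1/2\})}\le C\big(\|e_h\|_{L^2(\{s<1\})}+\|f\|_{L^2}\big)\le Ch^{3/2}\|g\| .$$

By an inverse estimate, $|\nabla e_h(x_1)|\le C\sqrt h\,\|g\|$. Applying (2.3) to $\gamma Z$ and using $|x_1-x_0|\le C\sqrt h$, we arrive at (3.5).

*Proof of Theorem 3.1.* Let $g=u_h-\Pi u$. We integrate the constraint $\partial_\varphi y_h(x_1,t)\le1$ against $\theta_0$. By (3.4) with $\beta=0$ and by (3.5),

$$1\ge1-\tfrac12\varphi_0^2+m_hh+L(g)-C\sqrt h\,\|g\|+o(h).$$

We have $\|\Pi u-u\|=O(h)$ and $L(\Pi u-u)=O(h^2)$. By (2.6), $J_h-J=O(h^{3/2})$ on bounded sets. Hence (3.1) implies

$$J_h(u_h)\ge J(u)+m_hh-\tfrac12\varphi_0^2-C\sqrt h\,\|u-u_h\|+o(h). \tag{3.6}$$

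Now let $\beta=\tau\varphi_0$ with $0<\tau\le2/5$. Then

$$\Lambda:=m_hh-\tfrac12(\varphi_0+\beta)^2\ge0 .$$

By (3.4), $|\mathcal B_h\Pi u^\beta|$ is at most $1+\Lambda+o(h)$ within distance $h^{3/4}$ of the new node, and at most $1+o(h)$ elsewhere. So a control of the form $v_h=\Pi u^\beta/(1+\Lambda+o(h))$ is feasible for (2.2). Since $L(u^\beta)=\cos\beta$ and $\|v_h-u\|\le C(\beta+h)$, (3.1) gives

$$J_h(u_h)\le J_h(v_h)\le J(u)+\Lambda+C\beta^2+o(h). \tag{3.7}$$

Combining (3.6) and (3.7), we find

$$C\sqrt h\,\|u-u_h\|\ge\varphi_0\beta-C\beta^2+o(h)=(\tau-C\tau^2)m_0h+o(h).$$

A sufficiently small fixed $\tau$ proves the theorem. ∎
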